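# An Exact Convexity Criterion for the Solvability Set of Power Networks Whose Loops Pass Through the Slack Bus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of real and reactive injections for which the AC Power Flow equations are solvable, in a passive network with one slack bus, PQ-buses and no operating limits. This set is known to be convex for trees with a common $r/x$ ratio. We give a necessary and sufficient condition for convexity when every loop passes through the slack bus. Unequal $r/x$ ratios and shunts are allowed, subject to a restriction on phases that holds for all resistive-inductive networks without shunts. For trees the condition is checked line by line, and for rings it also involves one convex program. A shunt-free ring of identical lines has a convex solvability set exactly when it has at most twelve PQ-buses, and some rings with unequal $r/x$ ratios have one too. We also prove a necessary condition valid for any topology, and a sufficient condition for a class of shunt-free homogeneous networks with loops away from the slack bus.

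## I. Introduction

A network can sustain only those injections for which its Power Flow equations have a solution. These injections form the solvability set $F$. The semidefinite relaxation of the equations describes the convex hull of $F$ [9, Theorem 3.2]. It therefore decides solvability correctly for all injections exactly when $F$ is convex.

Non-convex examples have long been known [2], [3], and much work on relaxations concerns the weaker question of exactness for suitable objectives [4], [5]. Convexity of the whole set has been proved for DC networks [6], [7]. For AC networks, Dymarsky and Turitsyn [1, Theorem 1] proved it for shunt-free trees that are *homogeneous*, meaning that all lines have the same $r/x$ ratio. See also [8, Theorem IV.2], where the meshed case is left open. The authors of [1] gave a non-convex inhomogeneous 3-bus feeder and suggested that homogeneous rings might be convex. For a general network there are a sufficient condition quantified over all supporting hyperplanes [6] and a randomized search for non-convexity [9].

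Here we replace the theorem on homogeneous trees by an exact criterion for a larger class (Theorem 2). The network may have shunts, unequal $r/x$ ratios and any number of loops through the slack bus. We exclude only the case in which a coupling $y_{ik}^2/(Y_{ii}Y_{kk})$ is a negative real number. The criterion answers the ring question of [1] for each choice of admittances. It also shows that homogeneity is not necessary for convexity, even without shunts.

For sufficiency we use the geometric method of [1], [6]. We identify its obstruction with the intersection of one complex hyperplane and the boundary of an explicit domain. That domain is the convexity domain of the energy function found by Dvijotham, Low and Chertkov [10], with the slack voltage set to zero. For necessity we use a dimension count at infinity and Hopf's boundary lemma.

Section II fixes the notation. Section III gives a necessary condition for any topology. Section IV proves the criterion and applies it to trees and rings. Section V treats loops away from the slack bus, and Section VI concludes.

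## II. Notations and Method

### A. Model

The network is connected and has a slack bus $0$, with $V_0=1$, and PQ-buses $1,\dots,n$. A line $i\sim k$ has admittance $y_{ik}$ with $\Re y_{ik}>0$. A PQ-bus may carry a shunt $y_i$ with $\Re y_i\ge0$. A common phase factor in all admittances only rotates the injections, so these inequalities need only hold after such a rotation.

Let $Y$ be the $n\times n$ matrix with $Y_{ii}=y_i+\sum_{k\sim i}y_{ik}$ and $Y_{ik}=-y_{ik}$, and let $b_i=y_{i0}$. Absent lines have admittance zero. The injections are

$$S_i(V)=V_i\,\overline{(YV-b)_i},\tag{1}$$

and $F=F(Y,b)=S(\mathbb C^n)\subset\mathbb C^n\cong\mathbb R^{2n}$. We write $q_i(V)=V_i\overline{(YV)_i}$ for the quadratic part of (1).

Deleting the slack bus splits the network into *feeders*, and $F$ is the product of their solvability sets. **We therefore assume throughout that there is one feeder.** For several feeders the results apply to each separately.

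A PQ-bus adjacent to the slack is an *infeed*. A line between two PQ-buses is *internal*, and its *coupling* is

$$\kappa_{ik}=\frac{y_{ik}^2}{Y_{ii}Y_{kk}}.$$

For $c\in\mathbb C^n$ put $C=\operatorname{diag}(c)$ and $c\cdot S=\Re\sum_i\bar c_iS_i$. Then

$$c\cdot S(V)=V^\dagger H_cV-2\Re(V^\dagger J_c),\qquad H_c=\tfrac12(CY+Y^\dagger\bar C),\quad J_c=\tfrac12Cb.\tag{2}$$

We use this notation for any pair $(Y,b)$. The pair is *definite* if $H_{c_+}\succ0$ for some $c_+$. Every network is definite, with $c_+=\mathbf 1=(1,\dots,1)^T$.

### B. Flat Vectors and Convexity

Call $c\ne0$ *flat* if $H_c$ is positive semidefinite and singular and $J_c$ is orthogonal to its kernel. The next lemma is Dymarsky's sufficient condition [6, Proposition 2′], followed by a passage to the limit. We include a short proof, using a homotopy argument of the kind found in [11].

**Lemma 1.** Let $(Y,b)$ be definite. If $(Y-\epsilon I,b)$ has no flat vector for all sufficiently small $\epsilon>0$, then $F(Y,b)$ is convex.

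**Proof.** Fix a small $\epsilon$. The perturbed map $S^\epsilon$ is definite, so affine changes of coordinates bring it to the form $x\mapsto(|x|^2,g(x))$ with $g:\mathbb C^n\to\mathbb R^{2n-1}$. Let $(r^2,p)$ lie in the convex hull of the image. We show that it lies in the image. This is clear for $r=0$, so let $r>0$.

For a unit vector $e\in\mathbb R^{2n-1}$ write $e\cdot g(x)=x^\dagger G_ex-2\Re(x^\dagger f_e)$. Since there is no flat vector, $f_e$ is not orthogonal to the lowest eigenspace of $G_e$. Hence there is a unique $\nu>-\lambda_{\min}(G_e)$ for which $x(e)=(G_e+\nu I)^{-1}f_e$ has norm $r$. This vector is continuous in $e$ and minimizes $e\cdot g(x)+\nu|x|^2$. Therefore
$$e\cdot\big(p-g(x(e))\big)\ge0.$$

Suppose $g(x)\neq p$ whenever $|x|=r$. Then $e\mapsto p-g(x(e))$ maps the $(2n-2)$-sphere into $\mathbb R^{2n-1}\setminus\{0\}$ and is homotopic to the inclusion along straight segments. It is also null-homotopic, since it factors through the $(2n-1)$-sphere $|x|=r$. This contradiction shows that the image of $S^\epsilon$ is convex.

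Given $V,W$ and $\tau\in[0,1]$, we can now solve $S^\epsilon(V_\epsilon)=\tau S^\epsilon(V)+(1-\tau)S^\epsilon(W)$. Pairing with $c_+$ shows that $V_\epsilon$ stays bounded as $\epsilon\to0$. Any limit point solves the same equation for $\epsilon=0$. ∎

## III. Necessary Condition for Arbitrary Topology

The quadratic part $q$ is unchanged by a common rotation of the voltages, so its image has dimension at most $2n-1$. This restricts the networks for which $F$ can be convex. A related statement for generic real quadratic maps appears in [13, Proposition 2].

**Theorem 1.** If a feeder of any topology has a convex solvability set, then all its couplings are real. If it also has one infeed and no shunts, then it is homogeneous.

**Proof.** Fix $V,W$ and $\tau\in[0,1]$. For $t>0$, convexity gives $V_t$ with
$$S(V_t)=\tau S(tV)+(1-\tau)S(tW).$$
By definiteness $|V_t|=O(t)$ as $t\to\infty$. Dividing by $t^2$ and taking a limit point of $V_t/t$ shows that $\tau q(V)+(1-\tau)q(W)\in q(\mathbb C^n)$. Thus $q(\mathbb C^n)$ is convex.

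This set equals $q(\mathbb R\times\mathbb C^{n-1})$, so it has measure zero in $\mathbb R^{2n}$. Being convex and containing $0$, it lies in a hyperplane through $0$. Hence $H_c=0$ for some $c\ne0$, that is,

$$\Re(c_iY_{ii})=0\ \text{ for all } i,\qquad c_iy_{ik}=-\overline{c_ky_{ik}}\ \text{ on internal lines}.\tag{3}$$

By connectivity all $|c_i|$ are equal and non-zero. Consequently
$$\kappa_{ik}=\frac{-|c_ky_{ik}|^2}{(c_iY_{ii})(c_kY_{kk})}$$
is real.

Now suppose that bus $1$ is the only infeed and there are no shunts. Then $Y\mathbf 1=y_{10}e_1$, where $e_1$ is the first basis vector, and $0=2H_c\mathbf 1=c_1y_{10}e_1+\overline{Yc}$. So $Yc$ is proportional to $Y\mathbf 1$. Since $Y$ is invertible, $c$ is constant. By (3), $c_1y_{ik}$ is purely imaginary for every line, including $1\sim0$. All admittances have positive real part, so they have the same argument. ∎

On any graph with an internal line, the admittances giving a convex $F$ thus form a set of measure zero. The second assertion extends the 3-bus example of [1] to all shunt-free feeders with one infeed.

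## IV. Convexity for Networks with Loops Through the Slack Bus

### A. Reduction to a Real Matrix

Suppose all couplings are positive, and put $\psi_i=\arg Y_{ii}\in(-\pi/2,\pi/2)$. The number $2\arg y_{ik}-\psi_i-\psi_k$ is a multiple of $2\pi$ lying in $(-2\pi,2\pi)$, so it vanishes. Define

$$\rho_{ik}=|y_{ik}|,\qquad R_{ii}=|Y_{ii}|,\qquad R_{ik}=-\rho_{ik},\qquad a_i=e^{-j\psi_i/2}y_{i0}.\tag{4}$$

With $U_i=e^{j\psi_i/2}V_i$, equation (1) becomes $S_i=e^{-j\psi_i}U_i\overline{(RU-a)_i}$. Thus $(R,a)$ is definite, and $F$ is convex exactly when $F(R,a)$ is. From now on $S$, $q$, $H_c$ and $J_c$ refer to $(R,a)$, so that

$$(H_c)_{ii}=R_{ii}\Re c_i,\qquad (H_c)_{ik}=-\tfrac12\rho_{ik}(c_i+\bar c_k).\tag{5}$$

The first lemma follows [1, Lemma 1]. It holds for any topology, and also for $R-\epsilon I$ with small $\epsilon$.

**Lemma 2.** Every flat vector satisfies $\Re c_i>0$ for all $i$.

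**Proof.** By (5), $\Re c_i\ge0$. If $\Re c_i=0$, then row $i$ of $H_c$ vanishes, so $c_k=c_i$ at every neighboring PQ-bus. By connectivity $c$ is an imaginary constant. Then $H_c=0$ and $J_c\ne0$, so $c$ is not flat. ∎

For the rest of this section **the internal lines form a tree**. Equivalently, every loop passes through the slack bus.

Let $\Omega$ be the set of $X\in\mathbb C^n$ with no zero entry and with $\Re(X_i\bar X_k)>0$ on all internal lines. On a tree we can write $X_i=u_ie^{j\theta_i}$ with $u_i>0$ and $\theta_{ik}=\theta_i-\theta_k\in(-\pi/2,\pi/2)$ on these lines. Define a real symmetric matrix $M(X)$ by

$$M_{ii}=2R_{ii}-\sum_{k\sim i,\ k\ne0}\rho_{ik}\frac{u_k}{u_i}\sec\theta_{ik},\qquad M_{ik}=-\rho_{ik}\sec\theta_{ik}\quad(i\sim k),\tag{6}$$

with all other entries zero. Let $\lambda(X)$ be its smallest eigenvalue, and put

$$\mathcal D=\{X\in\Omega:\lambda(X)>0\}.$$

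The matrix $M$ is unchanged when $X$ is multiplied by a non-zero complex number. It is the matrix of [10, Theorem III.3] with the slack voltage set to zero, and the convexity of $\mathcal D$ in the variables $(\log u,\theta)$ comes from that paper. The next two lemmas hold for arbitrary real values of $R_{ii}$.

**Lemma 3.**

(a) The eigenvalue $\lambda$ is simple and has a positive unit eigenvector. Both are smooth on $\Omega$.

(b) The function $\lambda$ is concave in $(\log u,\theta)$. If $X(\zeta)\in\Omega$ is holomorphic in $\zeta$, then $\lambda(X(\zeta))$ is superharmonic.

(c) The set $\{X\in\Omega:\lambda(X)\ge0\}$ is closed in $\mathbb C^n\setminus\{0\}$.

**Proof.** Part (a) follows from the Perron–Frobenius theorem.

By (a), $\lambda$ is the minimum of $w^TMw$ over non-negative unit vectors $w$. Each such expression is concave, because $\sec\theta$ and $e^s\sec\theta$ are log-convex for $|\theta|<\pi/2$. Along a holomorphic curve the functions $\log u_i$ and $\theta_i$ are locally harmonic, and a concave function of harmonic functions is superharmonic. This proves (b).

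If $\lambda\ge0$, then all $M_{ii}\ge0$. This bounds $(u_k/u_i)\sec\theta_{ik}$ for both orientations of every internal line. Hence all ratios $u_k/u_i$ and all secants are bounded. A non-zero limit of such vectors therefore lies in $\Omega$, which gives (c). ∎

The next lemma identifies the singular positive semidefinite matrices $H_c$ in terms of $\lambda$. That such a matrix on a tree has a one-dimensional kernel is known [12].

**Lemma 4.**

(a) Suppose all $\Re c_i>0$, $H_c\succeq0$, and $H_cN=0$ with $N\ne0$. Then $\ker H_c=\mathbb CN$. Both $N$ and $\bar CN$ lie in $\Omega$, and $\lambda$ vanishes at both.

(b) There is a smooth map $X\mapsto c(X)$ on $\Omega$, with all $\Re c_i>0$, such that $\lambda(X)=0$ implies $H_c\succeq0$ and $H_c\bar C^{-1}X=0$.

**Proof.** We first record two identities. Suppose $H_\gamma X=0$ and $X$ has no zero entry. Put $h_{ik}=-\bar X_i(H_\gamma)_{ik}X_k$ on internal lines. Then $h_{ki}=\bar h_{ik}$, and $\sum_kh_{ik}=(H_\gamma)_{ii}|X_i|^2$ is real. Working inward from the leaves shows that every $h_{ik}$ is real. Hence

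$$V^\dagger H_\gamma V=\sum_{\text{internal lines}}h_{ik}\left|\frac{V_i}{X_i}-\frac{V_k}{X_k}\right|^2.\tag{7}$$

On a tree these differences can be chosen independently, so $H_\gamma\succeq0$ exactly when all $h_{ik}\ge0$.

Next, suppose $X\in\Omega$ and $\gamma$ satisfy, with $x_i=\Re\gamma_i$,

$$\gamma_i+\bar\gamma_k=(x_i+x_k)(1+j\tan\theta_{ik})\quad\text{on internal lines}.\tag{8}$$

Substitution into (5) gives

$$(H_\gamma X)_i=\tfrac12e^{j\theta_i}\big(M(X)w\big)_i,\qquad w_i=x_iu_i.\tag{9}$$

(a) Suppose $N_i=0$ and $N_k\ne0$ on an internal line. Let $N'$ agree with $N$ on the component of $k$ in the tree with $i$ removed, and vanish elsewhere. Then $N'^\dagger H_cN'=0$, so $H_cN'=0$. But row $i$ of this equation is $(H_c)_{ik}N_k=0$, which contradicts (5). Thus $N$ has no zero entry.

Apply (7) with $\gamma=c$ and $X=N$. All $h_{ik}$ are non-zero, hence positive, and so $\ker H_c=\mathbb CN$. Positivity of $h_{ik}$ means $\arg(N_i\bar N_k)=\arg(c_i+\bar c_k)$. Therefore $N\in\Omega$ and (8) holds. By (9), $M(N)$ has a positive null vector, so $\lambda(N)=0$.

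Since $R$ is real and symmetric,

$$H_{1/c}=C^{-1}H_c\bar C^{-1},\tag{10}$$

where $1/c$ is taken entrywise. The same argument therefore applies to $1/c$ and its null vector $\bar CN$.

(b) Let $w$ be the eigenvector of Lemma 3(a), and set $\Re\gamma_i=w_i/u_i$ and $\Im\gamma_1=0$. On a tree, (8) determines the other imaginary parts uniquely and smoothly. If $\lambda(X)=0$, then $H_\gamma X=0$ by (9). By (8) all $h_{ik}$ are positive, so $H_\gamma\succeq0$. Take $c=1/\gamma$ and use (10). ∎

### B. The Criterion

We assume that no coupling is a negative real number. This holds whenever each internal admittance $y_{ik}$ makes an acute angle with $Y_{ii}$ and $Y_{kk}$. In particular it holds for shunt-free networks that are homogeneous, or whose lines all have $r>0$ and $x\ge0$.

**Theorem 2.** Consider a feeder in which every loop passes through the slack bus and no coupling is a negative real number. Its solvability set is convex if and only if both of the following hold:

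(i) all couplings $\kappa_{ik}$ are real and positive;

(ii) either $n\le2$, or $a^\dagger X\ne0$ for every $X\in\mathcal D$.

**Proof.** Condition (i) is necessary by Theorem 1. We assume it and work with $(R,a)$. For $X=\bar CN$ we have

$$N^\dagger J_c=\tfrac12X^\dagger a.\tag{11}$$

*Sufficiency.* Replacing $R$ by $R-\epsilon I$ replaces $\lambda$ by $\lambda-2\epsilon$. By Lemma 2, Lemma 4(a) and (11), a flat vector of $(R-\epsilon I,a)$ gives $X\in\Omega\cap a^\perp$ with $\lambda(X)=2\epsilon$. This is impossible if $a^\perp$ misses $\mathcal D$. If $n\le2$, then $a^\perp$ has complex dimension at most one and $\lambda$ takes at most one value on it, so at most one $\epsilon$ is exceptional. In both cases Lemma 1 gives convexity.

*Necessity.* Let $n\ge3$ and $X^0\in\mathcal D\cap a^\perp$. A flat vector alone does not imply non-convexity. We first find a point where $a^\perp$ crosses the boundary of $\mathcal D$ transversally.

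Since $\dim a^\perp\ge2$, there is a non-zero $X^1\in a^\perp$ whose first entry vanishes. It is independent of $X^0$, so $X(\zeta)=(1-\zeta)X^0+\zeta X^1$ is never zero. Also $X(1)\notin\Omega$. Take the largest open disc centered at $\zeta=0$ on which $X(\zeta)\in\mathcal D$. By Lemma 3(c) its closure is mapped into $\Omega$, and by maximality $\lambda(X(\zeta))$ vanishes at some boundary point.

Hopf's lemma [14, Lemma 3.4] states that a function smooth on a closed disc, and positive and superharmonic inside it, has non-zero normal derivative at any boundary zero. It applies by Lemma 3(b). We obtain $X,\xi\in a^\perp$ with

$$\lambda(X)=0,\qquad d\lambda_X(\xi)\ne0.\tag{12}$$

Near $X$ the set $\Sigma=\{\lambda=0\}$ is thus a smooth real hypersurface. For every $\omega\in\mathbb C$ there is a real $s$ for which $\dot X=\omega a+s\xi$ is tangent to $\Sigma$. Hence $\dot X^\dagger a$ takes every complex value on tangent vectors.

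Let $c=c(X)$ and $N=\bar C^{-1}X$ as in Lemma 4(b). By Lemma 4(a) and (11), the equation $H_cU=J_c$ has a solution $U$. The minimizers of $c\cdot S$ are exactly the vectors $U+tN$, $t\in\mathbb C$.

Now move $X$ along a curve in $\Sigma$ with initial velocity $\dot X$. Let $c$ and $N$ follow, and keep $U$ fixed. Along the curve,
$$H_cN=0,\qquad N^\dagger(H_cU-J_c)=-\tfrac12X^\dagger a.$$
Differentiating at the initial point, where $H_cU=J_c$, gives
$$N^\dagger H_{\dot c}N=0,\qquad N^\dagger(H_{\dot c}U-J_{\dot c})=-\tfrac12\dot X^\dagger a.$$
By (2) it follows that

$$\dot c\cdot q(N)=0,\qquad \dot c\cdot\big(S(U+tN)-S(U)\big)=-\Re\big(\bar t\,\dot X^\dagger a\big).\tag{13}$$

The midpoint of $S(U+N)$ and $S(U-N)$ is $S(U)+q(N)$. If it belonged to $F(R,a)$, it would minimize $c\cdot S$ and so equal $S(U+tN)$ for some $t$. By (13), $\Re(\bar t\,\dot X^\dagger a)$ would vanish for every tangent $\dot X$, forcing $t=0$. Then $q(N)=0$, contrary to definiteness. Hence $F$ is not convex. ∎

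**Corollary 1.** A radial feeder with no negative real coupling has a convex solvability set if and only if all its couplings are positive.

**Proof.** The vector $a$ has one non-zero entry, so (ii) holds. ∎

Homogeneous shunt-free trees have positive couplings, which recovers [1, Theorem 1]. The corollary also covers inhomogeneous trees. Suppose there are angles $\psi_i\in(-\pi/2,\pi/2)$ with $\psi_i+\psi_k=2\arg y_{ik}$ on all internal lines. Lossless shunts can then be chosen so that $\arg Y_{ii}=\psi_i$, and they make $F$ convex.

Next consider two infeeds, labelled $1$ and $n$. This is a ring through the slack bus with arbitrary radial branches. When the couplings are positive, put $\beta=|\arg(a_1\bar a_n)|\in[0,\pi]$ and

$$\Theta=\sup\big\{\theta_1-\theta_n:\ M\succ0,\ \ |a_1|u_1=|a_n|u_n\big\},\tag{14}$$

where $|\theta_{ik}|<\pi/2$ on internal lines and $\sup\emptyset=-\infty$. By Lemma 3(b), this is a convex program in $(\log u,\theta)$.

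**Corollary 2.** Let a feeder as in Theorem 2 have two infeeds and $n\ge3$. Its solvability set is convex if and only if all couplings are positive and $\Theta+\beta\le\pi$.

**Proof.** The equation $a^\dagger X=0$ says that $|a_1|u_1=|a_n|u_n$ and
$$\theta_1-\theta_n\equiv\pi+\arg(a_1\bar a_n)\pmod{2\pi}.$$
The smallest absolute value in this class is $\pi-\beta$. The feasible set of (14) is convex, relatively open and invariant under $\theta\to-\theta$. If it is non-empty, $\theta_1-\theta_n$ therefore takes exactly the values in $(-\Theta,\Theta)$. So (ii) fails precisely when $\Theta>\pi-\beta$. ∎

### C. Ring of Identical Lines

**Theorem 3.** A shunt-free ring of identical lines through the slack bus and $n\ge2$ PQ-buses has a convex solvability set if and only if $n\le12$.

**Proof.** The case $n=2$ follows from Theorem 2. For $n\ge3$, rescale all admittances to $1$. Then $\beta=0$, and we must compare the value $\Theta_n$ of (14) with $\pi$.

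*A simpler program.* Put $\vartheta_k=\theta_k-\theta_{k+1}$. Let $K(\vartheta)$ be the tridiagonal $n\times n$ matrix with diagonal entries $2$ and off-diagonal entries $-\sec\vartheta_k$. We claim that

$$\Theta_n=\sup\Big\{\sum_k\vartheta_k:\ K(\vartheta)\succ0,\ |\vartheta_k|<\pi/2\Big\},\tag{15}$$

and that it suffices to take symmetric angles, $\vartheta_k=\vartheta_{n-k}$.

We use the standard fact that a symmetric matrix with non-positive off-diagonal entries is positive definite if it maps some positive vector to a positive vector. Let $M\succ0$ have positive eigenvector $w$, and put $v_i=\sqrt{u_iw_i}$. Since $u_k/u_i+w_k/w_i\ge2v_k/v_i$, the inequality $Mw>0$ implies $Kv>0$. Hence $K\succ0$.

Conversely, the feasible set of (15) is convex, by the argument of Lemma 3(b), and invariant under reflection. Averaging makes $\vartheta$ symmetric without changing the sum. The positive eigenvector $u$ of $K$ then has $u_1=u_n$. With this $u$ in (6) we get $Mu=2Ku>0$, so $M\succ0$. This proves the claim.

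*Monotonicity.* Take symmetric feasible angles and form Schur complements from both ends.

- If $n$ is odd, one entry $2-2\sigma>0$ remains. Doubling the central bus, with angle zero on the new line, gives the block $\begin{pmatrix}2-\sigma&-1\\-1&2-\sigma\end{pmatrix}\succ0$.
- If $n$ is even, a block $\begin{pmatrix}p&-\sec\vartheta\\-\sec\vartheta&p\end{pmatrix}\succ0$ remains. Insert a central bus and split $\vartheta$ equally. The new central pivot $2-2\sec^2(\vartheta/2)/p$ is positive, since $\sec^2(\vartheta/2)\le\sec\vartheta<p$.

Thus $\Theta_{n+1}\ge\Theta_n$, and it remains to prove $\Theta_{12}<\pi<\Theta_{13}$.

*Upper bound.* Let $m_0=m_n=0$, and let $m_1,\dots,m_{n-1}>0$ satisfy

$$(m_{k-1}+m_k)(m_k+m_{k+1})\ge\frac{4m_k^4}{1+m_k^2}.\tag{16}$$

Put $v_k=\sqrt{(m_{k-1}+m_k)/2}$ and $\alpha_k=\operatorname{arccot}m_k$. By (16) and the tangent line to the secant at $\alpha_k$,
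$$v_kv_{k+1}\sec\vartheta_k\ge\frac{m_k^2}{\sqrt{1+m_k^2}}\sec\vartheta_k\ge m_k+\vartheta_k-\alpha_k.$$
Since $\sum v_k^2=\sum m_k$, every feasible $\vartheta$ satisfies $0<\frac12v^TKv\le\sum(\alpha_k-\vartheta_k)$. Hence $\Theta_n\le\sum\alpha_k$.

For $n=12$ take $m_{12-k}=m_k$ with the following values.

| $k$ | $m_k$ | Left side of (16) | Right side, rounded up | $\alpha_k$, rounded up |
|---|---|---|---|---|
| 1 | 1.62 | 7.614 | 7.602 | 0.554 |
| 2 | 3.08 | 34.357 | 34.328 | 0.314 |
| 3 | 4.23 | 67.8368 | 67.784 | 0.233 |
| 4 | 5.05 | 98.1824 | 98.161 | 0.196 |
| 5 | 5.53 | 118.496 | 118.451 | 0.179 |
| 6 | 5.67 | 125.44 | 124.717 | 0.175 |

This gives $\Theta_{12}\le2(1.476)+0.175=3.127<\pi$.

*Lower bound.* For $n=13$ take symmetric angles whose first six tangents are
$$0.60,\quad0.31,\quad0.23,\quad0.19,\quad0.17,\quad0.16.$$
Elimination from either end has pivots $p_1=2$ and $p_{k+1}=2-\sec^2\vartheta_k/p_k$. Rounding down at each step gives
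$$p_2=1.32,\quad p_3>1.1696,\quad p_4>1.0997,\quad p_5>1.0578,\quad p_6>1.0273.$$
The central pivot $2-2(1.0256)/p_6$ is positive, so $K\succ0$. The six angles exceed $0.540$, $0.300$, $0.226$, $0.187$, $0.168$ and $0.158$. Hence $\Theta_{13}>3.158>\pi$. ∎

### D. Inhomogeneous Rings

Number the lines of a shunt-free ring $k=0,\dots,n$, starting at the slack bus. Give line $k$ the admittance $e^{j(2k-n)\eta}$, where $0<n\eta<\pi/2$. No two lines have the same $r/x$ ratio. We find
$$Y_{kk}=2\cos\eta\;e^{j(2k-1-n)\eta},\qquad\kappa_{k,k+1}=\frac1{4\cos^2\eta},\qquad\beta=(n+1)\eta.$$
The matrix $M$ is that of the ring of identical lines minus $4(1-\cos\eta)I$, and $|a_1|=|a_n|$. Therefore $\Theta\le\Theta_n$. By Corollary 2, $F$ is convex whenever $(n+1)\eta\le\pi-\Theta_n$. This gives inhomogeneous examples for every $3\le n\le12$.

The inhomogeneity can be large. For $n=3$, the choice $m_1=m_2=1$ in (16) gives $\Theta_3\le\pi/2$, so $\eta=\pi/12$ is allowed. After a common rotation, this is a ring of four lines with equal impedance magnitudes and consecutive impedance angles $0^\circ$, $30^\circ$, $60^\circ$ and $90^\circ$.

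## V. Convexity for Homogeneous Networks with Loops Away from the Slack Bus

A *block* is a maximal 2-connected subgraph, or a line that lies on no loop. Its *root* is its bus nearest to the slack. We regard each block as a network of its own, with its root as the slack bus.

**Theorem 4.** Consider a homogeneous network without shunts in which each block becomes a tree when its root is deleted. If every block has a convex solvability set, then so does the network.

**Proof.** After a rotation all $y_{ik}$ are positive and $Y=R$. For a block $B$, let $R_B,a_B,\Omega_B,\lambda_B,\mathcal D_B$ be the objects of Section IV. Then

$$a_B^\dagger X\ne0\quad\text{for all }X\in\mathcal D_B.\tag{17}$$

If $B$ has at least three non-root buses, this is Theorem 2. Otherwise it follows from the positivity of $a_B$ and the definition of $\Omega_B$.

Suppose $c$ is flat for $(Y-\epsilon I,b)$, with $\epsilon>0$ small. By Lemma 1 it suffices to reach a contradiction. Lemma 2 gives $\Re c_i>0$. Choose a null vector $N\ne0$ of $H_c$ and a solution of $H_cU=J_c$, and put $c_0=N_0=0$. The matrix
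$$A=\begin{pmatrix}U^\dagger H_cU&-J_c^\dagger\\-J_c&H_c\end{pmatrix}$$
is positive semidefinite and annihilates the extended vector $N$. On every line, $A_{ik}=-\frac12y_{ik}(c_i+\bar c_k)$.

*Choice of a block.* Among the buses where $N\ne0$, take one nearest to the slack. It is a non-root bus of a block $B$, whose root $r$ has $N_r=0$. Let $T=B\setminus\{r\}$. For $i\in T$, let $W_i$ be the component of $i$ after the lines of $B$ are deleted.

The union of the $W_i$ is joined to the rest of the network only through $r$. Let $N'$ equal $N$ on this union and vanish elsewhere. Then $N'^\dagger AN'=0$, so $AN'=0$. Row $r$ gives

$$\sum_{k\in T}y_{rk}(\bar c_k+c_r)N_k=0.\tag{18}$$

*Elimination of the buses behind it.* For $V$ supported on the union of the $W_i$, the form $V^\dagger H_cV$ is the corresponding form for $R_B$ plus the sum over $i\in T$ of
$$E_i=\sum_{\text{lines }kl\text{ in }W_i}y_{kl}\,\Re\big[(c_k\bar V_k-c_l\bar V_l)(V_k-V_l)\big]-\epsilon\sum_{k\in W_i}\Re c_k\,|V_k|^2.$$
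Since $H_c\succeq0$, each $E_i$ is bounded below for fixed $V_i$. Its minimum has the form $-s_i\Re c_i\,|V_i|^2$. Taking $V$ constant on $W_i$ shows that $s_i\ge\epsilon$.

Hence the matrix (5) built from $R_B-\operatorname{diag}(s)$ is positive semidefinite and annihilates the restriction $N_T$. It is unchanged when an imaginary constant is added to $c$. By Lemma 4(a), the vectors $N_T$ and $(\bar C_T+j\tau I)N_T$, $\tau\in\mathbb R$, lie in $\Omega_B$, and the matrix (6) of $R_B$ satisfies $M\succeq2\operatorname{diag}(s)$ at each of them. So $\lambda_B\ge2\epsilon$ there.

*Filling in a disc.* For $|\omega|\le1$ put
$$X(\omega)=\big[(1+\omega)\bar C_T+(1-\omega)I\big]N_T.$$
No entry vanishes, because $(1-\omega)/(1+\omega)$ has non-negative real part and $X(-1)=2N_T$. On the unit circle $X(\omega)$ is a multiple of one of the vectors just considered.

On each line of $T$, the harmonic function $\Re(X_i/X_k)$ is positive on the circle and hence on the disc. So $X(\omega)\in\Omega_B$ throughout. Lemma 3(b) and the minimum principle give $\lambda_B(X(\omega))\ge2\epsilon$ on the closed disc. But at $\omega=(1-c_r)/(1+c_r)$, which lies in that disc, (18) gives $a_B^\dagger X(\omega)=0$. This contradicts (17). ∎

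For example, take a shunt-free homogeneous network of any size in which no two loops share a line. By Theorems 3 and 4, its solvability set is convex if each loop consists of at most thirteen identical lines.

## VI. Conclusion

For feeders whose loops pass through the slack bus and which have no negative real coupling, we have determined exactly when the solvability set is convex (Theorem 2). The criterion contains the known result for homogeneous trees and admits inhomogeneous rings. For rings of identical lines it gives the threshold of twelve PQ-buses (Theorem 3). Real couplings are necessary in every topology (Theorem 1). For the homogeneous networks of Theorem 4, convexity can be certified block by block.

Several questions remain. Theorem 4 is only a sufficient condition, and we have no exact criterion for loops that avoid the slack bus. Negative real couplings are not covered by Theorem 2. Finally, our results concern the whole unbounded set $F$. When the criterion fails, they do not say how far the non-convex part lies from normal operating conditions.

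## References

[1] A. Dymarsky and K. Turitsyn, "Convexity of solvability set of power distribution networks," *IEEE Control Systems Letters*, vol. 3, 2019. arXiv:1803.11197.

[2] I. A. Hiskens and R. J. Davy, "Exploring the power flow solution space boundary," *IEEE Trans. Power Systems*, vol. 16, 2001.

[3] Y. V. Makarov, Z. Y. Dong and D. J. Hill, "On convexity of power flow feasibility boundary," *IEEE Trans. Power Systems*, vol. 23, 2008.

[4] B. Zhang and D. Tse, "Geometry of injection regions of power networks," *IEEE Trans. Power Systems*, vol. 28, 2013.

[5] S. H. Low, "Convex relaxation of optimal power flow, Part II: Exactness," *IEEE Trans. Control of Network Systems*, vol. 1, 2014.

[6] A. Dymarsky, "On the convexity of image of a multidimensional quadratic map," arXiv:1410.2254.

[7] M. Jeeninga, C. De Persis and A. van der Schaft, "DC power grids with constant-power loads, Part I," arXiv:2010.01076.

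[8] K. Dvijotham, E. Mallada and J. W. Simpson-Porco, "High-voltage solution in radial power networks: Existence, properties and equivalent algorithms," *IEEE Control Systems Letters*, vol. 1, 2017. arXiv:1706.05290.

[9] A. Dymarsky, E. Gryazina, S. Volodin and B. Polyak, "Geometry of quadratic maps via convex relaxation," arXiv:1810.00896.

[10] K. Dvijotham, S. Low and M. Chertkov, "Convexity of energy-like functions: Theoretical results and applications to power system operations," arXiv:1501.04052.

[11] E. Gutkin, E. A. Jonckheere and M. Karow, "Convexity of the joint numerical range: topological and differential geometric viewpoints," *Linear Algebra Appl.*, vol. 376, 2004.

[12] H. van der Holst, "Graphs whose positive semi-definite matrices have nullity at most two," *Linear Algebra Appl.*, vol. 375, 2003.

[13] R. Uribe-Vargas, "On the geometry of quadratic maps," arXiv:2611.30837.

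[14] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.
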